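\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}
\newtheorem{rt}{Result}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Annealed Boundary Laws and the Recovery Threshold of
Mixed-Membership Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse mixed-membership block model, each vertex carries a Dirichlet
vector of memberships in $k$ communities, with total concentration $\alpha$.
Hopkins and Steurer gave a polynomial-time recovery algorithm above a
Kesten--Stigum bound and conjectured that this bound is the computational
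threshold. We determine when it is also the information-theoretic threshold.

For $k\ge8$ and large average degree, the answer changes exactly at
\[
\alpha_c(k)=k-4+\sqrt{(k-2)(k-4)}.
\]
If $\alpha>\alpha_c(k)$, no estimator works at or below the bound, so the
conjecture holds without any complexity assumption. If $\alpha<\alpha_c(k)$,
posterior sampling works strictly below the bound. For uniformly distributed
memberships, the bound is sharp at large degree if and only if $k\le7$. We
also prove sharpness without a large-degree assumption, for every $k$ under
an explicit condition on $\alpha$, and for every $\alpha$ when $k=2$.

The proof treats memberships as annealed interaction parameters on a tree.
The edge kernel has finite rank, so the integral equation for boundary laws
reduces to a recursion for random vectors. An exact third-order
integration-by-parts formula bounds this recursion by one rational function.
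\end{abstract}

\noindent\textbf{Mathematics Subject Classifications (2020):}
68Q87, 62H30, 82B26, 05C80.\\
\noindent\textbf{Keywords:} Mixed-membership block model, boundary law,
Kesten--Stigum bound, Dirichlet distribution, weak recovery.

\section{Introduction}

Clustering methods usually place each object in one class. In many networks a
vertex belongs to several communities at once, and the standard probabilistic
description of this is the mixed-membership block model \cite{ABFX}. A basic
question of learning theory is how many edges are needed before anything can
be learned about the memberships.

The model has continuous and discrete variables. Vertex $i$ has a
\emph{membership vector} $\sigma_i$, drawn independently from the Dirichlet
law with parameters $(\alpha/k,\dots,\alpha/k)$. For each pair $\{i,j\}$ of
the $n$ vertices, the endpoints draw \emph{spins} $\zeta\sim\sigma_i$ and
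$\zeta'\sim\sigma_j$ in $\{1,\dots,k\}$. They are joined with probability
$\frac dn\bigl(1+\varepsilon(\mathbf 1_{\zeta=\zeta'}-\frac1k)\bigr)$. Put
\begin{equation}\label{s}
s=\frac{d\varepsilon^2}{k^2(\alpha+1)^2},\qquad
\theta=\frac{2(k-2)(\alpha+1)}{(\alpha+2)^2}.
\end{equation}
The \emph{Kesten--Stigum bound} is $s=1$. At fixed $s$, small $\varepsilon$
means large average degree $d$.

Three questions should be kept apart.
\begin{enumerate}
\item \emph{Efficient recovery} asks for a polynomial-time estimator that is
correlated with the memberships. Hopkins and Steurer \cite{HS} constructed
one for $s>1$. They conjectured that $s=1$ is the computational threshold.
\item \emph{Information-theoretic recovery} allows every estimator. The
problem studied here is whether its threshold is also $s=1$.
\item \emph{Reconstruction on a tree} asks whether distant memberships carry
information about the root. A negative answer rules out both kinds of
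recovery.
\end{enumerate}

Much is known for disjoint communities, which is the limit $\alpha\to0$.
Impossibility below the bound was proved for $k=2$ in \cite{MNS}, and for
$k=3,4$ at large degree in \cite{MSS}, building on \cite{Sly}. Recent
preprints remove the degree restriction for $k=3$ \cite{O3} and, on trees,
for ferromagnetic $k=4$ \cite{O4}. For larger $k$, recovery can be possible
below the bound \cite{AS,BMNN}. For $\alpha>0$ we know of no earlier
determination of the information-theoretic threshold.

Our starting point is the construction of Abdullaev, Herrera, Rozikov and
Velasco \cite{AHRV}. They place continuous interaction parameters and
discrete spins in one annealed measure on a tree, and describe it by an
integral equation for boundary laws. For a kernel of finite rank this
equation becomes finite-dimensional, and its non-symmetric solutions give
additional prediction regimes. Memberships are interaction parameters of this
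kind, and their kernel has rank $k$. Our boundary laws are random, however,
so we must exclude non-symmetric solutions in distribution.

We obtain the following statements.
\begin{itemize}
\item[(a)] If $\alpha\ge k$, $\theta<1$ and $\varepsilon$ is small, recovery
is impossible for $s\le1$.
\item[(b)] If $\theta>1$ and $\varepsilon$ is small, recovery is possible for
some $s<1$.
\item[(c)] For any $0<\varepsilon<k$, recovery is impossible for $s\le1$ if
$\alpha\ge2k(1-\varepsilon/k)^{-6}$. If $k=2$, it is impossible for $s<1$ and
every $\alpha$.
\end{itemize}
For $k\ge8$ the condition $\theta<1$ implies $\alpha>k$, so (a) and (b) meet
at $\alpha_c(k)$. The remaining cases are listed in Section~6.

The local role of $\theta$ is an instance of a known third-moment criterion
\cite{Sly,LKZ,RSZ}. That criterion describes only a neighborhood of the
symmetric solution. Our main contribution is the global inequality of
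Proposition~\ref{main}, which also excludes distant solutions and holds at
finite degree for every $k$. Its proof uses Stein kernels, whose application
to Gaussian channels appears in \cite{NPS} and whose higher-order versions
appear in \cite{Fa}. It combines them with the Poisson chaos expansion
\cite{LP}, in the manner of Bhattacharyya's variance bounds.

Section~2 fixes the notation and reduces the graph problem to a tree.
Section~3 derives the equation for boundary laws. Section~4 analyzes it for
Dirichlet memberships and proves (a) and (c). Section~5 proves (b), and
Section~6 assembles the phase diagram.

\section{Preliminaries}

The parameters $k\ge2$, $\alpha>0$, $d>0$ and $0<\varepsilon<k$ are fixed as
$n\to\infty$.

\subsection{Definitions}

{\bf Memberships.} Let $\nu$ be the Dirichlet law with all parameters equal
to $a=\alpha/k$. For $\sigma$ in the simplex write
$y=\sigma-\frac1k\mathbf 1$. Then $|y|\le1$, and $y$ lies in
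$H=\mathbf 1^\perp$. Let $P$ be the orthogonal projection onto $H$, and put
\[
r=k-1,\qquad v=\frac1{k(\alpha+1)},\qquad \rho=(1-\varepsilon/k)^{-1}.
\]
Under $\nu$ we have $\E y=0$ and $\E yy^T=vP$. Also $s=d\varepsilon^2v^2$.
Norms of vectors, matrices and tensors are Euclidean.

{\bf The graph.} After the spins are summed out, the edges of the graph $G$
are independent given the memberships. Their probabilities are
$p(1+\varepsilon\ip{y_i}{y_j})$, where $p=d/n$. Note that
\begin{equation}\label{range}
\rho^{-1}\le1+\varepsilon\ip y{y'}\le1+\varepsilon .
\end{equation}

{\bf The tree.} Consider a Galton--Watson tree with Poisson$(d)$ offspring.
The root has membership $\sigma\sim\nu$. Given the membership of a parent,
those of its children are independent with law
$(1+\varepsilon\ip y{y'})\nu(d\sigma')$. Let $m_R$ be the conditional mean of
$y$ at the root, given the tree up to level $R$ and the memberships on level
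$R$. Put
\[
g_R=\frac{\E|m_R|^2}{rv}\in[0,1].
\]

\begin{defn}
For an estimator $(\hat\sigma_i(G))_{i\le n}$ with values in the simplex, let
\[
\mathrm{corr}=\max_\pi\frac1n\sum_{i=1}^n\ip{\sigma_i}{\pi\hat\sigma_i}-\frac1k,
\]
where $\pi$ ranges over $k\times k$ permutation matrices. Recovery is
\emph{possible} if $\liminf_n\E\,\mathrm{corr}>0$ for some estimators. It is
\emph{impossible} if $\E\,\mathrm{corr}\to0$ for all estimators.
\end{defn}

\subsection{From the graph to the tree}

Put $\omega_n=\E\bigl(\E[\ip{y_1}{y_2}\mid G]\bigr)^2$.

\begin{lemma}\label{pair}
Recovery is impossible if $\omega_n\to0$. It is possible if
$\liminf\omega_n>0$.
\end{lemma}
\begin{proof}
Let $M=\frac1n\sum_iy_i\hat y_i^T$. Then $\|M\|\le1$ and
$\mathrm{corr}=\max_\pi\ip\pi M$. The rows and columns of $M$ sum to zero.
For uniform $\pi$, the variable $\ip\pi M$ therefore has mean zero and
variance $\|M\|^2/r$. Its modulus is at most $\sqrt k\|M\|$. The variance of
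a centered variable is at most its maximum times the modulus of its minimum,
so
\[
\|M\|/(r\sqrt k)\le\mathrm{corr}\le\sqrt k\,\|M\|.
\]
Now $\E\|M\|^2=n^{-2}\sum_{i,j}\E\ip{y_i}{y_j}\ip{\hat y_i}{\hat y_j}
\le\sqrt{\omega_n}+1/n$, which gives the first claim. If $\hat\sigma$ is a
sample from the posterior, the same sum equals $\omega_n+O(1/n)$. This gives
the second claim.
\end{proof}

\begin{lemma}\label{tree}
If $g_R\to0$, then $\omega_n\to0$.
\end{lemma}
\begin{proof}
We follow the argument of \cite{MNS}. Let $B$ and $U$ be the balls of radii
$R$ and $R-1$ around vertex $1$. By local convergence of inhomogeneous random
graphs \cite[Chapter~3]{vdH}, the ball $B$ with its memberships converges in
law to the first $R$ levels of the tree above. In particular, $|B|$ is tight.

Condition on $G$ and on the memberships outside $U$. The density of the
remaining memberships with respect to $\nu^{\otimes U}$ is proportional to a
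product over the pairs that meet $U$. When $B$ is a tree, the edges give
exactly the posterior on that tree. The non-edges give
$\prod\bigl(1-\frac{p\varepsilon}{1-p}\ip{y_i}{y_j}\bigr)$. Uniformly in the
memberships inside $U$, the logarithm of this product is
\[
O\Bigl(\frac{|U|}n\Bigl(\Bigl|\sum_{j\notin U}y_j\Bigr|+|B|\Bigr)\Bigr),
\]
which tends to zero in probability. On a given finite tree, $m_R$ is a
bounded continuous function of the boundary memberships. Since
$\mathbb P(2\in U)\to0$, Jensen's inequality gives
$\limsup_n\omega_n\le\E|m_R|^2$. Let $R\to\infty$.
\end{proof}

\section{An integral equation for boundary laws}

The \emph{boundary law} of a vertex is the posterior density of its
membership with respect to $\nu$, given the observations in its own subtree.
Fix $R$, and let $\Pi$ be $d$ times the law of $\varepsilon m_R$. This measure
is centered and invariant under permutations of the coordinates. Hence
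\begin{equation}\label{Pi}
\int\xi\,d\Pi=0,\qquad\int\xi\xi^T d\Pi=\beta P,\qquad
\gamma:=\beta v=s\,g_R .
\end{equation}
Moreover $|\xi|\le\varepsilon$ on its support.

\begin{pro}\label{rec}
Let $\sigma\sim\nu$. Given $\sigma$, let $\eta$ be a Poisson process with
intensity $\Pi_\sigma(d\xi)=(1+\ip y\xi)\Pi(d\xi)$. Then $m_{R+1}$ has the law
of
\begin{equation}\label{BP}
m(\eta)=\E[y\mid\eta]
=\frac{\int y\prod_{\xi\in\eta}(1+\ip y\xi)\,\nu(d\sigma)}
{\int\prod_{\xi\in\eta}(1+\ip y\xi)\,\nu(d\sigma)}.
\end{equation}
\end{pro}
\begin{proof}
Let $L_j$ be the boundary law of the $j$th child of the root. Given $\sigma$,
the observations in the subtree of that child have density
\[
\int(1+\varepsilon\ip y{y'})L_j(\sigma')\,\nu(d\sigma')=1+\ip y{\xi_j},
\qquad \xi_j=\varepsilon\int y'L_j(\sigma')\,\nu(d\sigma'),
\]
with respect to their unconditional law. Unconditionally, $\xi_j$ has the law
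of $\varepsilon m_R$. The subtrees are conditionally independent, and their
number is Poisson$(d)$. So the $\xi_j$ form the stated Poisson process, and
Bayes' formula gives \eqref{BP}.
\end{proof}

{\bf The nonlinear part.} Put
\[
h=\sum_{\xi\in\eta}\xi,\qquad \varphi=m-\frac{v\,h}{1+\gamma},\qquad
\|\varphi\|_2^2=\E|\varphi|^2.
\]
By \eqref{Pi}, $\E\ip hm=\E\ip hy=\gamma r$ and $\E|h|^2=\beta r(1+\gamma)$.
Consequently,
\begin{equation}\label{orth}
\E\ip h\varphi=0,\qquad \E\ip y\varphi=\|\varphi\|_2^2,\qquad
g_{R+1}=\frac\gamma{1+\gamma}+\frac{\|\varphi\|_2^2}{rv}.
\end{equation}
It remains to bound $\|\varphi\|_2$.

Let $D_\xi F(\eta)=F(\eta+\delta_\xi)-F(\eta)$, and write $\E_\sigma$ for
expectation given $\sigma$. Define the $H$-valued functions
\[
\Phi(\sigma)=\Phi_0(\sigma)=\E_\sigma\varphi,\qquad
\Phi_j(\sigma;\xi_1,\dots,\xi_j)=\E_\sigma D_{\xi_1}\cdots D_{\xi_j}\varphi .
\]
Every $\Pi_\sigma$ has mass $d$. Hence
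$\E_\sigma F=e^{-d}\sum_N\frac1{N!}\int F\prod_{i\le N}(1+\ip y{\xi_i})\,d\Pi^N$.
The function $\varphi$ grows at most linearly in the number of points, so this
series may be differentiated term by term. Using $\int\xi\,d\Pi=0$, we obtain
for $w\in H$
\begin{equation}\label{der}
\nabla\Phi_j[w]=\int\ip w\xi\,\Phi_{j+1}(\sigma;\cdot,\xi)\,\Pi(d\xi).
\end{equation}
We regard $\nabla^j\Phi$ as a tensor of order $j+1$ whose first index is the
component of $\Phi$.

\begin{lemma}\label{fock}
There are numbers $N_j\ge0$ with $N_1^2+N_2^2+N_3^2\le\|\varphi\|_2^2$ such
that, for $j=1,2,3$,
\[
\E\int|\Phi_j|^2d\Pi^j\le j!\,\rho^jN_j^2,\qquad
\E\|\nabla^j\Phi\|^2\le j!\,(\rho\beta)^jN_j^2 .
\]
\end{lemma}
\begin{proof}
A square-integrable function $F$ of a Poisson process with intensity $\mu$
satisfies $\E F^2=\sum_{j\ge0}\frac1{j!}\int(\E D_{\xi_1}\cdots
D_{\xi_j}F)^2d\mu^j$ \cite[Theorem~1.1]{LP}. Apply this given $\sigma$, and
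put $N_j^2=\frac1{j!}\E\int|\Phi_j|^2d\Pi_\sigma^j$. The first bound follows
because $\Pi\le\rho\,\Pi_\sigma$ by \eqref{range}. By \eqref{der},
\[
\nabla^j\Phi=\int\Phi_j\otimes\xi_1\otimes\dots\otimes\xi_j\,d\Pi^j .
\]
In an orthonormal basis of $H$, the coordinates of
$\xi_1\otimes\dots\otimes\xi_j$ are orthogonal in $L^2(\Pi^j)$, with squared
norm $\beta^j$. Bessel's inequality gives the second bound.
\end{proof}

\begin{pro}\label{id}
We have $(1+\gamma)\|\varphi\|_2^2=S-vW$, where
\[
S=\E\bigl[\ip y\Phi-v\dv\Phi\bigr],\qquad
W=\E\int\ip\xi{\Phi_1(\sigma;\xi)}\ip y\xi\,\Pi(d\xi).
\]
\end{pro}
\begin{proof}
Mecke's formula states that $\E\sum_{\xi\in\eta}F(\xi,\eta)
=\int\E F(\xi,\eta+\delta_\xi)\,\mu(d\xi)$ for a Poisson process with
intensity $\mu$. Together with \eqref{Pi} and \eqref{der}, it gives
\[
0=\E\ip h\varphi=\E\int\ip\xi{\Phi+\Phi_1}(1+\ip y\xi)\,d\Pi
=\beta\,\E\ip y\Phi+\E\dv\Phi+W.
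\]
Multiply by $v$ and use $\E\ip y\Phi=\|\varphi\|_2^2$.
\end{proof}

\section{Analysis of the equation for Dirichlet memberships}

\subsection{Two formulas for $S$}

In this subsection and the next, $\sigma_i$, $y_i$ and $\Phi^i$ denote
coordinates. Let $e_i$ be the standard basis of $\mathbb R^k$, and put
\[
f_i=Pe_i,\qquad w_i=e_i-\sigma=f_i-y,\qquad
\tau=\operatorname{diag}(\sigma)-\sigma\sigma^T,\qquad b=\alpha-a .
\]
Thus $\tau$ is the covariance matrix of $e_\zeta$ for a spin
$\zeta\sim\sigma$, and $\tau e_i=\sigma_iw_i$. Define
\[
K_1=\frac\tau\alpha-vP,\qquad K_2=\frac v{\alpha+2}\sum_if_i^{\otimes3},
\]
\[
K_3=\frac1{\alpha(\alpha+1)(\alpha+2)}\sum_ie_i\otimes
\Bigl(\sigma_iw_i^{\otimes3}-\frac2k\Sym(f_i\otimes\tau)\Bigr),
\]
where $\Sym$ averages over the permutations of the indices.

\begin{lemma}\label{stein}
For every smooth function $F$ on the closed simplex,
\begin{equation}\label{st}
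\E[y_iF]=\alpha^{-1}\,\E\,\nabla F[\tau e_i].
\end{equation}
For every smooth $H$-valued function $\Phi$,
\begin{equation}\label{two}
S=\E\ip{K_1}{\nabla\Phi}=\E\ip{K_2}{\nabla^2\Phi}+\E\ip{K_3}{\nabla^3\Phi}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$ and write $\sigma=te_i+(1-t)\tilde\sigma$ with $t=\sigma_i$. Then $t$
has the Beta$(a,b)$ law and is independent of $\tilde\sigma$. For fixed
$\tilde\sigma$, we have $\nabla^jF[w_i^{\otimes j}]=(1-t)^j\partial_t^jF$. Put
\[
U_j=\E\,\nabla^jF[w_i^{\otimes j}],\qquad
M_j=\E\,\sigma_i\nabla^jF[w_i^{\otimes j}].
\]
The derivative of $t^a(1-t)^{b+j}\partial_t^jF$ has integral zero over
$[0,1]$. This says that
\[
(\alpha+j)M_j=aU_j+M_{j+1}.
\]
The case $j=0$ is \eqref{st}, and it gives the first formula in \eqref{two}.
The cases $j=1,2$ then give
\[
\E[y_iF]=\frac{M_1}\alpha
=vU_1+\frac v{\alpha+2}U_2+\frac{M_3}{\alpha(\alpha+1)(\alpha+2)}.
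\]
Take $F=\Phi^i$ and sum over $i$. Since $\sum_i\Phi^i=0$ and $w_i=f_i-y$,
\[
\sum_i\nabla\Phi^i[w_i]=\dv\Phi,\qquad
\sum_i\nabla^2\Phi^i[w_i,w_i]
=\sum_i\nabla^2\Phi^i[f_i,f_i]-2\sum_i\nabla^2\Phi^i[f_i,y].
\]
Finally, $\Phi^i=\ip{f_i}\Phi$, and \eqref{st} gives
$\E\nabla^2\Phi^i[f_i,y]=\alpha^{-1}\E\ip{f_i\otimes\tau}{\nabla^3\Phi^i}$.
This proves the second formula.
\end{proof}

\subsection{Norms of the kernels}

Put
\begin{equation}\label{kap}
\kappa=\Bigl(1+\frac k\alpha\Bigr)\frac{\alpha+1}{\alpha+3},
\qquad\text{so that}\qquad
\kappa-1=\frac{(k-2)\alpha+k}{\alpha(\alpha+3)}>0 .
\end{equation}

\begin{lemma}\label{norms}
We have $\E\tau^2=\alpha^2v^2\kappa P$ and
\[
\E\|K_1\|^2=rv^2(\kappa-1),\qquad 2\|K_2\|^2=rv^3\theta,\qquad
6\,\E\|K_3\|^2\le rv^4c,\quad c=\frac{\kappa Q}{(\alpha+2)^2}.
\]
Here one may always take $Q=Q_0$, and for $\alpha\ge k\ge6$ one may take
$Q=Q_1$, where
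\[
Q_0=6k(k-4)_++8(k+1),\qquad
Q_1=6(k-1)(k-5)\frac{\alpha+4}{\alpha+5}+8(k+1).
\]
\end{lemma}
\begin{proof}
{\sl Moments.} Let $J_l=\E\,\sigma_1^2|w_1|^{2l}$. To compute these numbers we
restore the spins and integrate out $\sigma$. Spins drawn independently from
$\sigma$ then form a P\'olya urn. Given $\sigma$, the number $|w_1|^2$ is the
mean of
\[
\chi(\zeta,\zeta')=\ip{e_1-e_\zeta}{e_1-e_{\zeta'}}
=\mathbf 1_{\zeta\ne1,\ \zeta'\ne1}\,(1+\mathbf 1_{\zeta=\zeta'})
\]
over two such spins. So $J_l$ is the mean of a product of $l$ factors $\chi$
and the indicator that two further spins equal $1$.

Suppose that this product is not zero. Then the urn has total weight
$\alpha+2l+2$. The colors $i\neq1$ have weights $a_i=a+n_i$ with
$\sum n_i=2l$. Their sum is $B=b+2l$, and $\sum a_i^2\le aB+2l(a+2l)$. The
conditional mean of one more factor $\chi$ is
\[
\frac{B(B+1)+\sum_{i\ne1}a_i(a_i+1)}{(\alpha+2l+2)(\alpha+2l+3)}.
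\]
Since $B+a=\alpha+2l$, it follows that
\begin{equation}\label{ratio}
\frac{J_{l+1}}{J_l}\le\frac1{\alpha+2l+3}
\Bigl(b+2l+\frac{2l(a+2l)}{\alpha+2l+2}\Bigr),
\end{equation}
with equality for $l=0$.

For $l=1,2$ the last fraction in \eqref{ratio} is at most $a+3$. Hence
$J_3\le J_2\le J_1$. If $\alpha\ge k\ge6$, this fraction is at most
$1\le2-4/k$ for $l=1$, and at most $5/3\le3-7/k$ for $l=2$. In that case
\begin{equation}\label{ratio2}
J_2\le\Bigl(1-\frac1k\Bigr)\frac{\alpha+4}{\alpha+5}\,J_1,\qquad
J_3\le\Bigl(1-\frac1k\Bigr)J_2 .
\end{equation}

{\sl The kernels $K_1$ and $K_2$.} We have
$J_0=a(a+1)/(\alpha(\alpha+1))$, so
\[
\E\|\tau\|^2=kJ_1=\frac{(a+1)b}{(\alpha+1)(\alpha+3)}=r\alpha^2v^2\kappa .
\]
By symmetry, $\E\tau^2$ is a multiple of $P$. Also $\E\tau=P/k-vP=\alpha vP$.
These facts give the claims about $\tau$ and $K_1$. The claim about $K_2$
follows from $\sum_{i,j}\ip{f_i}{f_j}^3=r(k-2)/k$.

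{\sl The kernel $K_3$.} We expand the square. First,
\[
\sum_i\|\Sym(f_i\otimes\tau)\|^2
=\frac13\sum_i\bigl(|f_i|^2\|\tau\|^2+2|\tau f_i|^2\bigr)
=\frac{k+1}3\|\tau\|^2 .
\]
For the cross term, note that $\ip{f_i}{w_i}=1-\sigma_i$. The Cauchy--Schwarz
inequality for the form $\tau$ gives
\[
\ip{\sigma_iw_i^{\otimes3}}{f_i\otimes\tau}
=(e_i^T\tau e_i)(w_i^T\tau w_i)\ge(w_i^T\tau e_i)^2=\sigma_i^2|w_i|^4 .
\]
Therefore
\[
\alpha^2(\alpha+1)^2(\alpha+2)^2\,\E\|K_3\|^2
\le k\Bigl(J_3-\frac4kJ_2+\frac{4(k+1)}{3k^2}J_1\Bigr).
\]
Substituting $kJ_1=r\alpha^2v^2\kappa$ and $(\alpha+1)^{-2}=k^2v^2$, we get
\[
6\,\E\|K_3\|^2\le\frac{rv^4\kappa}{(\alpha+2)^2}
\Bigl(6k^2\,\frac{J_3-4J_2/k}{J_1}+8(k+1)\Bigr).
\]
The inequalities $J_3\le J_2\le J_1$ give $Q_0$, and \eqref{ratio2} gives
$Q_1$.
\end{proof}

\subsection{A scalar inequality}

\begin{pro}\label{main}
Suppose that $\vartheta>0$ satisfies
\begin{equation}\label{cond}
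\theta\le\vartheta,\qquad c\le\vartheta\Bigl(1+\frac\vartheta{\kappa-1}\Bigr).
\end{equation}
Put $\Theta=\rho^3\bigl(\sqrt\vartheta+\varepsilon\sqrt{2\kappa v}\bigr)^2$.
Then, for every $d$ and every $R$,
\begin{equation}\label{scalar}
g_{R+1}\le\frac{\gamma+\Theta\gamma^2}{1+\gamma},\qquad\gamma=s\,g_R .
\end{equation}
\end{pro}
\begin{proof}
If $\gamma=0$, then $m=0$. Assume that $\gamma>0$, and put $z=\rho\gamma$ and
$\iota=1/(\kappa-1)$. Apply the Cauchy--Schwarz inequality to each formula in
\eqref{two}. Lemmas~\ref{fock} and \ref{norms} give
\[
S^2\le rv(\kappa-1)z\,N_1^2,\qquad
S^2\le rvz^2(\theta+cz)(N_2^2+N_3^2).
\]
The two bounds involve different terms of the chaos expansion, so they can be
added:
\[
\|\varphi\|_2^2\ge\frac{S^2}{rvz^2}\Bigl(\iota z+\frac1{\theta+cz}\Bigr).
\]
By \eqref{cond},
\[
\frac1{\theta+cz}\ge\frac1{\vartheta(1+z+\vartheta\iota z)}
\ge\frac1{\vartheta(1+z)}-\iota z .
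\]
Hence
\begin{equation}\label{Sb}
|S|\le z\sqrt{rv\,\vartheta(1+z)}\;\|\varphi\|_2 .
\end{equation}

Next we bound $W$. By \eqref{st} and \eqref{der},
\[
W=\frac1\alpha\,\E\iint\ip\xi{\Phi_2(\sigma;\xi,\xi')}\,
\ip{\xi'}{\tau\xi}\,\Pi(d\xi)\Pi(d\xi').
\]
By \eqref{Pi} and Lemma~\ref{norms},
\[
\alpha^{-2}\,\E\iint|\xi|^2\ip{\xi'}{\tau\xi}^2d\Pi\,d\Pi
=\beta v^2\kappa\int|\xi|^4d\Pi\le r\kappa\varepsilon^2\gamma^2 .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{fock} now give
\begin{equation}\label{Wb}
v|W|\le z\sqrt{rv}\;\varepsilon\sqrt{2\kappa v}\;\|\varphi\|_2 .
\end{equation}

Insert \eqref{Sb} and \eqref{Wb} into Proposition~\ref{id}, and use
$1\le1+z\le\rho(1+\gamma)$. This gives
$\|\varphi\|_2^2/(rv)\le\Theta\gamma^2/(1+\gamma)$. Now \eqref{orth} yields
\eqref{scalar}.
\end{proof}

We check that $\Theta<1$ in two ranges of the parameters.

\subsubsection*{Case 1. $\alpha\ge2k\rho^6$}

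Take $Q=Q_0$, which is at most $6k^2$, and $\vartheta=2k/(\alpha+2)$. Then
$\theta\le\vartheta<1$ and $\kappa\le3/2$. Hence
$c\le\frac94\vartheta^2\le\vartheta(1+2\vartheta)$, and \eqref{cond} holds.
Since $\alpha\ge4$,
\[
\frac{\varepsilon\sqrt{2\kappa v}}{\sqrt\vartheta}
\le\frac\varepsilon k\sqrt{\frac{3(\alpha+2)}{2(\alpha+1)}}
\le\frac{3\varepsilon}{2k}\le\rho^{3/2}-1 .
\]
Thus $\Theta\le\rho^6\vartheta\le\alpha/(\alpha+2)<1$.

\subsubsection*{Case 2. $\alpha\ge k$, $\theta<1$, and $\varepsilon$ is small}

We claim that
\begin{equation}\label{check}
(\kappa-1)Q<(\alpha+2)^2,
\end{equation}
with $Q=Q_0$ for $k\le5$ and $Q=Q_1$ for $k\ge6$.

{\bf Subcase $k\le7$.} Both $\kappa-1$ and $Q/(\alpha+2)^2$ decrease in
$\alpha$. It is therefore enough to check $\alpha=k$, where the values are as
follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k$&2&3&4&5&6&7\\ \hline
$\kappa-1$&$1/5$&$1/3$&$3/7$&$1/2$&$5/9$&$3/5$\\ \hline
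$Q$&24&32&40&78&$<84$&130\\ \hline
$(\alpha+2)^2$&16&25&36&49&64&81\\ \hline
\end{tabular}
\end{center}

{\bf Subcase $k=8+j$, $j\ge0$.} The condition $\theta<1$ says that
$\alpha+3+\frac1{\alpha+1}>2(k-2)$. Since $\alpha\ge8$, it gives
$\alpha+2>2j+98/9$. It also gives
\[
\kappa-1=\frac{(k-2)(\alpha+1)+2}{\alpha(\alpha+3)}
<\frac12+\frac{\alpha+8}{2\alpha(\alpha+3)}\le\frac{13}{22}.
\]
Moreover $Q_1\le6j^2+68j+198$. Consequently,
\[
(\kappa-1)Q_1\le4j^2+41j+117<(2j+98/9)^2 .
\]

This proves \eqref{check}, which means that $c<1+1/(\kappa-1)$. Since also
$\theta<1$, some $\vartheta<1$, depending only on $k$ and $\alpha$, satisfies
\eqref{cond}. We have $\Theta\to\vartheta$ as $\varepsilon\to0$. Hence there
is $\varepsilon_0(k,\alpha)>0$ such that $\Theta<1$ for
$\varepsilon\le\varepsilon_0(k,\alpha)$.

\begin{thm}\label{imp}
Assume one of the following conditions:
\begin{enumerate}
\item $\alpha\ge2k(1-\varepsilon/k)^{-6}$;
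\item $\alpha\ge k$, $\theta<1$ and $\varepsilon\le\varepsilon_0(k,\alpha)$.
\end{enumerate}
If $d\varepsilon^2\le k^2(\alpha+1)^2$, then $g_R\to0$ and recovery is
impossible.
\end{thm}
\begin{proof}
In both cases \eqref{scalar} holds with $\Theta<1$. Its right side equals
$\Theta\gamma+(1-\Theta)\gamma/(1+\gamma)$. This function is continuous and
increasing, and it is smaller than $\gamma$ for $\gamma>0$. Since $s\le1$, it
follows that $\limsup_Rg_R=0$. Apply Lemmas~\ref{tree} and \ref{pair}.
\end{proof}

\begin{rk}
Under either condition, \eqref{scalar} gives
$\limsup_Rg_R\le(s-1)/\bigl(s(1-\Theta s)\bigr)$ for $1<s<1/\Theta$. The
transition on the tree is therefore continuous.
\end{rk}

\subsection{The case $k=2$}

For two communities all values of $\alpha$ can be treated by the conditioned
second moment method of \cite{BMNN,PWBM}.

\begin{pro}\label{k2}
If $k=2$ and $s<1$, recovery is impossible for all $\alpha>0$ and
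$0<\varepsilon<2$.
\end{pro}
\begin{proof}
Identify $H$ with $\mathbb R$, and put $x_i=y_i/\sqrt v$ for each vertex $i$.
These variables are symmetric, and
\[
\E x_i^{2j}=(2j-1)!!\prod_{l=0}^{j-1}\frac{\alpha+1}{\alpha+1+2l}\le(2j-1)!!.
\]
Hence $\E e^{tx_i}\le e^{t^2/2}$.

Let $\mathbb Q$ be the Erd\H os--R\'enyi law with edge probability $p$. Let
$L_x$ be the density of $G$ given $x$ with respect to $\mathbb Q$, and let $L$
be its average over $x$. Then
\[
\E_{\mathbb Q}L_xL_{x'}
=\prod_{i<j}\Bigl(1+\frac{s\,x_ix_jx_i'x_j'}{n(1-p)}\Bigr)
\le\exp\frac{s\ip x{x'}^2}{2n(1-p)}.
\]
Fix $1<u<1/s$ and $\delta>0$, and let
$A=\{|x|^2\le un,\ |\ip x{x'}|\ge\delta n\}$. The event $L<1/n$ has
probability at most $1/n$. So, if $x'$ is a posterior sample,
\[
\mathbb P(A)\le\frac1n+n\,\E'\Bigl[\mathbf 1_A
\exp\frac{s\ip x{x'}^2}{2n(1-p)}\Bigr],
\]
where $x$ and $x'$ are independent under $\E'$. Given $x$ with $|x|^2\le un$,
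the variable $\ip x{x'}$ then has tails at most $2e^{-t^2/(2un)}$. Since
$su<1$, the last expectation is exponentially small. Also $|x|^2/n\to1$ in
probability. Thus $\ip x{x'}/n\to0$ in probability, and the proof of
Lemma~\ref{pair} gives $\omega_n\to0$.
\end{proof}

\section{Membership prediction below the Kesten--Stigum bound}

Now assume that $\theta>1$. We compare the graph with a Gaussian model, as in
\cite{DAM,LM}, and use the interpolation of \cite{KXZ}. We need two standard
facts about the channel $\sqrt\gamma X+Z$, with $X$ bounded and $Z$ standard
Gaussian \cite{GSV,GWSV}. The derivative in $\gamma$ of the mutual
information is half of the minimum mean square error. For scalar $X$, the
derivative of that error is minus the mean of the squared posterior variance.

{\bf One vertex.} Put $x=y/\sqrt v$ and $Y=\sqrt\gamma\,x+Z$, where $Z$ is
standard Gaussian on $H$. Let $\Gamma(\gamma)=\frac1r\E\,|\E[x\mid Y]|^2$.

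\begin{lemma}\label{local}
As $\gamma\to0$, we have $\Gamma(\gamma)\ge\gamma+(\theta-1-o(1))\gamma^2$.
\end{lemma}
\begin{proof}
Let $T=\E x^{\otimes3}$. Formula \eqref{two} for quadratic $\Phi$ shows that
$T=2v^{-3/2}K_2$. So $T$ is traceless and $\|T\|^2=2r\theta$. The vector
$\psi=T[Y,Y,\cdot\,]$ satisfies
\[
\E\ip x\psi=\gamma\|T\|^2,\qquad\E\ip Y\psi=\gamma^{3/2}\|T\|^2,\qquad
\E|\psi|^2\to2\|T\|^2 .
\]
The vector $\Delta=\E[x\mid Y]-\sqrt\gamma\,Y/(1+\gamma)$ has
$\E\ip\Delta Y=0$ and $\E\ip\Delta\psi=\gamma\|T\|^2/(1+\gamma)$. By the
Cauchy--Schwarz inequality, $\E|\Delta|^2\ge(r\theta-o(1))\gamma^2$. Finally,
$\Gamma(\gamma)=\gamma/(1+\gamma)+\E|\Delta|^2/r$.
\end{proof}

By Lemma~\ref{local}, we can choose $\gamma_0>0$ and then $s_0\in(0,1)$ such
that
\begin{equation}\label{gap}
C_0:=\frac r2\int_0^{\gamma_0}\Bigl(\Gamma(\gamma)-\frac\gamma{s_0}\Bigr)d\gamma>0 .
\end{equation}
These numbers depend only on $k$ and $\alpha$.

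\begin{thm}\label{pos}
Let $\theta>1$. There is $\varepsilon_1(k,\alpha)>0$ such that recovery is
possible whenever $\varepsilon\le\varepsilon_1$ and $s\ge s_0$.
\end{thm}
\begin{proof}
Deleting edges independently lowers $d$, so we may assume that $s=s_0$. Let
$\varepsilon<1$, $s'=s/(1-\varepsilon)$ and $X_{ij}=\ip{x_i}{x_j}$. The edge
probabilities are $p(1+\varepsilon vX_{ij})$, and $\E X_{ij}^2=r$.

{\sl Step 1. Interpolation.} For $t\in[0,1]$, observe all the variables
\[
\sqrt{ts'/n}\,X_{ij}+Z_{ij}\quad(i<j),\qquad
\sqrt{(1-t)\gamma_0}\,x_i+Z_i\quad(i\le n),
\]
with independent standard Gaussian noises. Let $I(t)$ be their mutual
information with $x=(x_i)$. Let $x'$ be a posterior sample, and put
$M=\frac1n\sum_ix_ix_i'^T$. Then
\begin{align*}
\frac{I'(t)}n&=\frac{s'}4\bigl(r-\E\|M\|^2\bigr)
-\frac{\gamma_0}2\bigl(r-\E\tr M\bigr)+O(1/n)\\
&\le\frac{s'r}4-\frac{\gamma_0r}2+\frac{\gamma_0^2r}{4s'}+O(1/n),
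\end{align*}
by completing the square in $M$. Moreover
$I(0)/n=\frac r2\int_0^{\gamma_0}(1-\Gamma)\,d\gamma$. Since $s'\ge s_0$,
\eqref{gap} gives
\begin{equation}\label{I1}
I(1)/n\le s'r/4-C_0+O(1/n).
\end{equation}

{\sl Step 2. Replacement of the edges.} The relative entropy between Bernoulli
laws with means $p_1$ and $p_2$ equals $(p_1-p_2)^2/(2u(1-u))$ for some $u$
between them. Hence, under any law of the memberships, the edge indicator of
$\{i,j\}$ has mutual information at most
\[
\frac{s'}{2n}\Var X_{ij}+O(n^{-2})
\]
with $x$. By the two facts recalled above, the observation
$\sqrt{s'/n}\,X_{ij}+Z_{ij}$ has mutual information
$\frac{s'}{2n}\Var X_{ij}+O(n^{-2})$. Both error terms are uniform, because
$X_{ij}$ is bounded.

Replace the edge indicators by Gaussian observations, one pair at a time. At
each step, apply this comparison to the conditional law of $x$ given all
other observations. The chain rule gives
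\begin{equation}\label{I2}
I(x;G)\le I(1)+O(1).
\end{equation}

{\sl Step 3. Correlation.} Let $\mathbb P$ be the law of $G$, let
$\mathbb P_x$ be its law given $x$, and let $\mathbb Q$ be the
Erd\H os--R\'enyi law with edge probability $p$. The same formula for
Bernoulli laws gives
\[
\E\KL(\mathbb P_x\|\mathbb Q)\ge\frac{(n-1)sr}{4(1+\varepsilon)}.
\]
We have $\KL(\mathbb P\|\mathbb Q)=\E\KL(\mathbb P_x\|\mathbb Q)-I(x;G)$. So
\eqref{I1} and \eqref{I2} yield
\[
\liminf_n\frac1n\KL(\mathbb P\|\mathbb Q)
\ge C_0-\frac{sr\varepsilon}{2(1-\varepsilon^2)},
\]
which is positive for small $\varepsilon$.

For an upper bound, reveal the pairs one at a time and bound each conditional
relative entropy by the $\chi^2$-divergence. By Jensen's inequality, the
second moment of the conditional mean of $\ip{y_i}{y_j}$ given part of $G$ is
at most $\omega_n$. Thus
\[
\KL(\mathbb P\|\mathbb Q)\le\binom n2\frac{p\,\varepsilon^2}{1-p}\,\omega_n .
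\]
It follows that $\liminf\omega_n>0$, and Lemma~\ref{pair} applies.
\end{proof}

\section{The phase diagram}

Call the Kesten--Stigum bound \emph{sharp at large degree} if, for all
sufficiently small $\varepsilon$, recovery is impossible whenever $s<1$.

By \eqref{s}, we have $\theta>1$ exactly when $k\ge5$ and
$\alpha<\alpha_c(k)$. For $k\ge5$ the value $\alpha_c(k)$ lies between $2k-8$
and $2k-7$. At $\alpha=k$, the sign of $\theta-1$ is that of $k^2-6k-8$, which
is negative for $k\le7$ and positive for $k\ge8$. In particular,
$\alpha_c(k)>k$ for $k\ge8$. Theorems~\ref{imp} and \ref{pos} and
Proposition~\ref{k2} now combine as follows.

\begin{rt}
Assume that $k=2$, or $k\ge8$, or $\alpha\ge k$. Then the Kesten--Stigum bound
is
\[
\begin{cases}
\text{sharp at large degree},&\text{if }(\alpha+2)^2>2(k-2)(\alpha+1),\\[1mm]
\text{not sharp at large degree},&\text{if }(\alpha+2)^2<2(k-2)(\alpha+1).
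\end{cases}
\]
For memberships that are uniform on the simplex, that is, for $\alpha=k$, it
is sharp at large degree if and only if $k\le7$.
\end{rt}

{\bf Interpretation.}
\begin{enumerate}
\item In the range of Theorem~\ref{imp} and Proposition~\ref{k2}, unlimited
computation does not improve on the threshold of the algorithm of \cite{HS}.
Their conjecture holds there unconditionally. This range contains models with
arbitrarily many communities.
\item In the range of Theorem~\ref{pos}, the graph contains enough information
below the bound. Posterior sampling is not known to be efficient there. The
conjecture is therefore not refuted, but it asserts a computational gap.
\item For $\varepsilon\le1$ and large $k$, the first condition of
Theorem~\ref{imp} holds as soon as $\alpha\ge2k+13$. It needs no further
assumption on the degree, and it is within an additive constant of
$\alpha_c(k)$.
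\item At large degree we leave open the boundary $\theta=1$ and the bounded
region $3\le k\le7$, $\alpha<k$, $\theta<1$. We also do not locate the exact
boundary at fixed $\varepsilon$, or the value of the threshold when
$\theta>1$.
\end{enumerate}

\end{document}
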